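# The Cauchy Law for Opinion Diversity in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions of opinion a small set of leaders can create in a typical social network with French-DeGroot dynamics. The network is a uniformly random graph on $n$ nodes with prescribed bounded degrees, all at least three. When two or more degrees have positive limiting frequency, we prove that, with high probability, every choice of $o(n)$ leaders and of their opinions produces either near unanimity or an asymptotically Cauchy distribution. For two opposing leaders in these networks, the scale has order $1/n$, and we determine its constant. This gives asymptotic formulas, in terms of the median opinion, for the Simpson and Shannon Opinion Diversity Indices with one bin per follower. It also identifies a placement of the second leader that asymptotically maximizes the scale. In random regular networks the Cauchy law fails, and for two fixed leaders we find the oscillating law that replaces it.

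## I. Introduction

When people repeatedly average the opinions of their peers, lasting disagreement must come from leaders who never change their minds. Mackin and Patterson [1] proposed to place such leaders so that the followers' opinions are as diverse as possible. They divide $[0,1]$ into bins, as many as one per follower, and score the histogram by its Simpson or Shannon index. On a path or a cycle, two well-placed leaders spread the opinions uniformly.

We ask what this histogram looks like in a typical network, and how much of it a planner can control. On expanders, most opinions are known to be close together when there are few leaders. That does not settle the question, because bins of width $1/n$ can resolve very small differences.

For random networks with bounded degrees, all at least three and not asymptotically all equal, we show that the planner has no control over the shape. She may inspect the whole network, select any $o(n)$ leaders, and give them any real opinions. Unless almost everyone ends up with exactly the same opinion, the result is approximately a Cauchy distribution.

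With two leaders, the width of this distribution is comparable to one bin. Among distant candidates for the second leader, the best connected one gives the greatest width, and nearby candidates do no better.

#### Related Work

The closest result is the homogeneous influence theorem of Acemoglu, Como, Fagnani, and Ozdaglar [2]; see also [3]. For two leaders in a bounded-degree expander, it places most opinions in a window of width $O(\log^2 n/n)$. For our networks, we obtain the true width, its constant, and the distribution inside the window. Concentration of voltages in denser random graphs is proved in [4]. Means and quadratic measures of opinion are expressed through the Laplacian in [5], [6]. Our first theorem is similar in spirit to the theorem of Backhausz and Szegedy [7] that all almost eigenvectors of a random regular graph are approximately Gaussian. The proofs are different.

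Several of our tools are borrowed. Electrical messages on trees are used for opinion dynamics in [8]. Cauchy laws are known to be fixed points of random averaging when the weights are independent of the inputs [9]. Our weights need not be independent of the inputs, and we adapt Kesten's Choquet-Deny argument [10], which was applied to matrix recursions in [11]. The expectation in our constant $\kappa$ occurs in the formula of Lyons, Pemantle, and Peres for the dimension of harmonic measure [12]. The exploration in Appendix C resembles the local push method [13].

Section II describes the model, and Section III contains the results. Section IV evaluates them in an example, and Section V concludes. Three longer proofs are in the Appendix.

## II. System Model

Let $G=(V,E)$ be a connected, undirected, unweighted graph on $n$ nodes, with Laplacian $L$ and pseudoinverse $L^+$. A nonempty set $S$ of leaders holds fixed opinions. Each of the $n_f=n-|S|$ followers obeys $\dot x(v)=-(Lx)(v)$. The opinions converge to the unique vector $\hat x$ that has the given values on $S$ and is *harmonic* elsewhere, meaning $(L\hat x)(v)=0$.

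Let $F$ be the empirical distribution function of the $n$ entries of $\hat x$. Let $m$ be a median, and let $\gamma$ be half the interquartile range. For $\gamma>0$, the Cauchy distribution function with these parameters is
$$F_{m,\gamma}(y)=\frac12+\frac1\pi\arctan\frac{y-m}{\gamma}.$$

### A. Diversity Performance Measures

Suppose there is one leader $l_0$ with opinion 0 and one leader $l_1$ with opinion 1. Divide $[0,1]$ into $n_f$ equal bins, and let $n_i$ count the followers in bin $i$. The indices of [1] are
$$\mathcal O_{\rm Sim}=1-\sum_i\frac{n_i(n_i-1)}{n_f(n_f-1)},\qquad \mathcal O_{\rm Shan}=-\sum_i\frac{n_i}{n_f}\ln\frac{n_i}{n_f}.$$

### B. Problem Formulation

Fix $\Delta$. Let $G$ be uniform among simple graphs with a given degree sequence in $\{3,\dots,\Delta\}$. Assume that the fraction of nodes of degree $d$ tends to $p_d$, with $p_\Delta>0$. The model is *irregular* if at least two of the $p_d$ are positive. Our problem is to describe $F$ when the leaders may be chosen after seeing $G$.

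Put $\bar d=\sum_d dp_d$, and let $\mathbb P(\xi=d-1)=dp_d/\bar d$. The graph is a uniform pairing of half-edges conditioned to be simple, an event with probability bounded away from zero [14]. The following standard properties hold with probability tending to one (whp).

- **(P1)** The second smallest eigenvalue of $L$ is at least some $\lambda=\lambda(\Delta)>0$. This follows from edge expansion [15] and Cheeger's inequality.
- **(P2)** For each $\eta\in(0,1)$ there is $\delta>0$ such that any $j\le\delta n$ nodes span at most $(1+\eta)j$ edges. Indeed, the expected number of violating $j$-sets is at most $(C(j/n)^\eta)^j$.
- **(P3)** The empirical distribution of balls of each fixed radius approaches that of the Galton-Watson tree with root degree law $(p_d)$ and subsequent offspring law $\xi$ [14].

Here and below, $c$ and $C$ are positive constants that do not depend on $n$ or on the leaders.

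For a list of at least two pairs $(\Omega_i,X_i)\in[0,1]\times\mathbb R$, define
$$\Theta\big((\Omega_i,X_i)_i\big)=\left(\frac1{\sum_i c_i},\ \frac{\sum_i c_iX_i}{\sum_i c_i}\right),\qquad c_i=\frac1{1+\Omega_i}.\tag{1}$$
Each weight $c_i/\sum_j c_j$ is at most $2/3$. The derivative of the first coordinate in $\Omega_i$ is the square of this weight, so that coordinate is a $2/3$-contraction in the maximum norm.

Hence exactly one law on $[0,1]$ is preserved by the first coordinate with $\xi$ independent inputs. For independent $\Omega,\Omega'$ with this law, set
$$\kappa=\bar d\ \mathbb E\,\frac{\ln(1+1/\Omega)}{1+\Omega+\Omega'}.$$

## III. Analysis

We use countably many statements that hold whp. By diagonalization, there are sets $\mathcal G_n$ with $\mathbb P(G\in\mathcal G_n)\to1$ such that each statement eventually holds along every sequence of graphs from $\mathcal G_n$. To prove a claim uniformly over leaders, it therefore suffices to take any such sequence, with any leaders, and prove the claim along a subsequence.

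### A. Irregular Networks with Arbitrary Leaders

**Theorem 1.** *Consider an irregular model, a sequence $k=o(n)$, and $\varepsilon>0$. Whp, for every set $S$ of at most $k$ leaders and every assignment of real opinions to them, at least one of the following holds:*

1. *All but $C|S|$ nodes have the same opinion, where $C=C(\Delta)$.*
2. *$\gamma>0$ and $\sup_y|F(y)-F_{m,\gamma}(y)|\le\varepsilon$.*

The first case occurs, for example, when a 1-leader is surrounded by 0-leaders.

The proof uses four lemmas. The first two find a scale on which the opinions are tight. The third shows that every limit is a fixed point of (1), and the fourth identifies the fixed points.

Let $H$ have median zero and be harmonic outside $S$. For $t>0$, let $H_t$ be $H$ clipped to $[-t,t]$, and let $N(t)=|\{v:|H(v)|\ge t\}|$. Put $\sigma=\operatorname{sign}H\in\{-1,0,1\}^V$.

Call an edge *$t$-steep* if its endpoints have different $\sigma$ and at least one has $|H|\ge t$. Let $b(t)$ count these edges, and define
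$$\Phi(t)=\sigma^TLH_t=\sum_{uv\in E}|\sigma(u)-\sigma(v)|\big(|H_t(u)|+|H_t(v)|\big).$$
The function $\Phi$ measures the current across the median after clipping. It is continuous, bounded, and nondecreasing, and $Q(t)=\Phi(t)/t$ is nonincreasing.

**Lemma 1.** *Under (P1),*
$$\Phi(2t)-\Phi(t)\le4t\,b(t),\tag{2}$$
$$0\le\|LH_t\|_1-\Phi(t)\le Ct\,(|S|+b(t)),\tag{3}$$
$$N(t)\le C(Q(t)+|S|),\qquad Q(t)\le C(N(t)+|S|).\tag{4}$$

*Proof.* Inequality (2) follows term by term.

Let $v$ be a follower on no $t$-steep edge. If $H(v)>0$, then $H_t=\min(H,t)$ at $v$ and its neighbors, so $LH_t(v)\ge0$ by concavity. The negative case is symmetric. If $H(v)=0$, then $LH_t(v)=0$. Thus $\sigma(v)LH_t(v)=|LH_t(v)|$ at all such nodes. Since $|LH_t|\le2\Delta t$ everywhere, (3) follows.

Because $H_t$ has median zero, (P1) gives
$$t^2N(t)\le\|H_t\|_2^2\le CH_t^TLH_t\le Ct\|LH_t\|_1.$$
Together with (3) and $b(t)\le Q(t)$, this proves the first part of (4). The second holds because $LH_t$ is supported on $S$, the set $\{|H|\ge t\}$, and the neighbors of that set. ∎

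We next relate steep edges to cycles. If $H(u)\ge t$ and a follower $v\sim u$ has $H(v)\le0$, then harmonicity gives $v$ a neighbor with $H\le-t/\Delta$. So every steep edge between followers extends to a *link*: a two-edge path from $\{H\ge t/\Delta\}$ to $\{H\le-t/\Delta\}$. As degrees are bounded, there are at least $cb(t)-|S|$ node-disjoint links.

Suppose $j$ node-disjoint links join disjoint sets $A_+$ and $A_-$, and every component of each set contains a leader. The links and spanning forests of the two sets form a subgraph on at most $2|A_+\cup A_-|$ nodes, with
$$\#\text{edges}-\#\text{nodes}\ge j-|S|.\tag{5}$$

Call $H$ *tame* if it is harmonic outside at most $k$ nodes and
$$N(t)\le C_0(nt^{-0.9}+k)\qquad(t\ge1),$$
where $C_0$ is a sufficiently large constant.

**Lemma 2.** *Assume (P1), (P2), $|S|\le k$, and $n$ large. Either $H$ vanishes outside $C|S|$ nodes, or a positive multiple of $H$ is tame and has $N(1)\ge cn$.*

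*Proof.* Take $A_\pm=\{\pm H\ge t/\Delta\}$. By the maximum principle, each component of either set contains a leader. By (4) and $Q(t/\Delta)\le\Delta Q(t)$, their total size is at most $C(Q(t)+|S|)$.

Given $\eta$, (5) and (P2) therefore provide $\delta_0>0$ such that
$$b(t)\le C(|S|+\eta Q(t))\quad\text{whenever }Q(t)\le\delta_0n.$$
Here $C$ does not depend on $\eta$. For small enough $\eta$, (2) then gives
$$Q(2t)\le2^{-0.9}Q(t)+C|S|.\tag{6}$$

If $Q(t)<\delta_0n$ for all $t>0$, iterate (6) from arbitrarily small $t$. This gives $Q\le C|S|$ everywhere, and (4) yields the first alternative. Otherwise, rescale so that $Q(1)=\delta_0n$. Iterating (6) and using (4) yields the second. ∎

We now attach a message to each directed edge. By contraction, there are unique $\Omega_{uv}\in[0,1]$ with
$$\Omega_{uv}^{-1}=\sum_{w\sim u,\,w\ne v}c_{wu},\qquad c_{wu}=(1+\Omega_{wu})^{-1}.$$
Set
$$X_{uv}=H(u)+\Omega_{uv}(H(u)-H(v)),\qquad Z_{uv}=(\Omega_{uv},X_{uv}).$$
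Let $I_{uv}$ list the messages $Z_{wu}$ for $w\sim u$, $w\ne v$, in order of node labels. Since $c_{wu}(X_{wu}-H(u))=H(w)-H(u)$, at every follower $u$ we have
$$Z_{uv}=\Theta(I_{uv}),\qquad H(u)=\frac{\sum_{w\sim u}c_{wu}X_{wu}}{\sum_{w\sim u}c_{wu}}.\tag{7}$$

**Lemma 3.** *The sets $\mathcal G_n$ can be chosen so that every sequence of tame functions has a subsequence with the following properties.*

1. *The message on a uniform directed edge converges in law to some $\mu$, under which $\mathbb P(|X|>t)\le Ct^{-0.9}$.*
2. *The two messages on a uniform edge converge to independent samples from $\mu$. So do the messages entering a uniform node of degree $d$, if $p_d>0$.*
3. *The law $\mu$ is preserved by $\Theta$ with $\xi$ independent inputs.*

**Lemma 4.** *Suppose $\xi$ is not constant. If a law of $(\Omega,X)$ is preserved by $\Theta$ with $\xi$ independent inputs and satisfies $\mathbb P(|X|>t)\le Ct^{-0.9}$, then $X$ is independent of $\Omega$ and is either Cauchy or constant.*

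These lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* Take a sequence along which the first alternative fails, and normalize $H=\hat x-m$ by Lemma 2. Pass to a subsequence as in Lemma 3.

By (7) and Lemma 4, the value of $H$ at a uniform node converges to a convex combination of independent copies of $X$. The weights are independent of these copies, so the combination has the same law as $X$.

The limit has median zero and gives positive mass to $\{|y|\ge1\}$. It is therefore a centered, nondegenerate Cauchy law. Its distribution function is continuous and strictly increasing, so the distribution functions converge uniformly and the quartiles converge. ∎

In particular, whp no choice of $o(n)$ leaders makes the opinions asymptotically uniform on an interval, or splits them into two tight camps of linear size.

### B. Irregular Networks with Two Leaders

We now return to the setting of [1]. Define
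$$\Gamma(l_0,l_1)=\frac{\pi}{\kappa\,\big(L^+(l_0,l_0)+L^+(l_1,l_1)\big)}.$$

**Theorem 2.** *Consider an irregular model. For each $\varepsilon>0$ there is $D$ such that whp, for all distinct $l_0,l_1$, the second alternative of Theorem 1 holds, and:*

1. *$\pi/(4\Delta\kappa)-\varepsilon\le n\gamma\le\Gamma(l_0,l_1)+\varepsilon$.*
2. *$|n\gamma-\Gamma(l_0,l_1)|\le\varepsilon$ if the leaders are at distance at least $D$.*
3. *With $q_i=F_{m,\gamma}(i/n_f)-F_{m,\gamma}((i-1)/n_f)$ for $i\in\mathbb Z$,*
$$\Big|\mathcal O_{\rm Sim}-1+\sum_iq_i^2\Big|\le\varepsilon,\qquad\Big|\mathcal O_{\rm Shan}+\sum_iq_i\ln q_i\Big|\le\varepsilon.$$

We find the scale by computing the same current twice, near the leaders and near the median. Let $r$ be the effective resistance between the leaders, and put
$$H=nr(\hat x-m),\qquad\text{so that}\qquad LH=n(\mathbf 1_{l_1}-\mathbf 1_{l_0}).$$

**Lemma 5.** *Assume (P1). If $g\le0$ on at least $n/4$ nodes and $Lg=\nu+\nu'$ on $\{g>0\}$, then for $t>0$,*
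$$|\{g\ge t\}|\le C\big(\|\nu\|_2^2/t^2+\|\nu'\|_1/t\big).$$

*Proof.* The function $h=\min(\max(g,0),t)$ vanishes on at least $n/4$ nodes. Hence
$$\tfrac\lambda4\|h\|_2^2\le h^TLh\le h^TLg\le\|h\|_2\|\nu\|_2+t\|\nu'\|_1.$$
Thus $\|h\|_2^2\le C(\|\nu\|_2^2+t\|\nu'\|_1)$, which proves the claim. ∎

Applied to $\pm H$, this gives $N(t)\le Cn/t$, so $H$ is tame. The next lemma, proved in Appendix C, shows that little current is lost at intermediate scales.

**Lemma 6.** *Whp, for all leader pairs and $1\le t\le n$,*
$$t\,b(t)\le Cn\min(t,n/t)^{-1/3}.$$

*Proof of Theorem 2.* Pass to a subsequence as in Lemma 3.

*Step 1: The limit near the leaders.* We may assume that the neighborhoods of the leaders converge to an infinite graph with one or two components. By (P2), each component has at most one cycle. In the formula
$$L^+(v,w)=\int_0^\infty\big(e^{-tL}(v,w)-1/n\big)\,dt,$$
the integrand is bounded in absolute value by $e^{-\lambda t}$. For bounded $t$, the heat kernel converges locally and decays uniformly with distance. Therefore $L^+$ converges locally to the Green function $g$ of the limit, and it is uniformly small between distant nodes.

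The median of $L^+(\mathbf 1_{l_1}-\mathbf 1_{l_0})$ tends to zero, because its Euclidean norm is bounded. Thus $H/n$ is uniformly small far from the leaders and converges locally to
$$U=g(\cdot,l_1)-g(\cdot,l_0).$$
Also, $r\to r_\infty=U(l_1)-U(l_0)\ge1/\Delta$.

Let $B$ be the finite set consisting of the leaders, the cycles, and the paths joining them. The rest of the limit graph consists of infinite trees, each attached by one edge $vw$ with $v\in B$.

On such a tree, $U(z)=\mathbb P_z(\text{hit }v)U(v)$, where the probability refers to simple random walk. So $U$ has constant sign there. The current entering the tree is $a_{vw}U(v)$, where $a_{vw}=\mathbb P_w(\text{never hit }v)\ge1/2$.

Conservation of current gives $\sum_{vw}a_{vw}g(v,l_i)=1$ for $i=0,1$. We can therefore define the escaping current by
$$\tau=\sum_{vw}a_{vw}U(v)^+=\sum_{vw}a_{vw}U(v)^-.$$

*Step 2: Bounds on $\tau$.* The Markov property gives $U(v)\le U(l_1)g(v,l_1)/g(l_1,l_1)$, and $U(l_1)\ge0$. Hence $\tau g(l_1,l_1)\le U(l_1)$. Symmetrically, $\tau g(l_0,l_0)\le-U(l_0)$.

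If an edge leaves $B$ at $l_1$, then $U(l_1)\le2\tau$. Otherwise $l_1$ has three edges in $B$, so it lies on a cycle and separates the rest of that cycle from $l_0$. A neighbor $v$ on the cycle then has an edge leaving $B$, and $U(v)\ge U(l_1)/\Delta$. In both cases $U(l_1)\le2\Delta\tau$. The same bound holds for $-U(l_0)$, so
$$\frac1{4\Delta}\le\frac\tau{r_\infty}\le\frac1{g(l_0,l_0)+g(l_1,l_1)}.\tag{8}$$
If the distance between the leaders diverges, there are two components. Then $\tau=1$ and the upper bound is attained.

*Step 3: Conservation across scales.* For fixed $\delta>0$, Step 1 gives $\|LH_{\delta n}\|_1/n\to\|LU_\delta\|_1$, where $U_\delta$ is $U$ clipped at $\pm\delta$.

On $B$, we have $LU_\delta=O(\delta)$. On each attached tree, $LU_\delta$ has constant sign. Since $U_\delta-U$ has finite support, the sum of $LU_\delta$ over that tree is $U(v)-U(w)+O(\delta)$. Hence $\|LU_\delta\|_1\to2\tau$ as $\delta\to0$.

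By Lemma 6, (3), and a dyadic sum of (2), for fixed $M\ge1$ and large $n$,
$$\big|\,\|LH_{\delta n}\|_1-\Phi(M)\big|\le Cn(M^{-1/3}+\delta^{1/3}).$$
Consequently,
$$\limsup_n|\Phi(M)/n-2\tau|\le CM^{-1/3}.\tag{9}$$

*Step 4: The current near the median.* By (4), (8), and (9), $N(M)/n$ stays positive for some $M$. As in Theorem 1, the limiting messages and the limiting values of $H$ have a centered Cauchy density $p$, of some scale $\gamma_H>0$.

Let $(\Omega,X)$ and $(\Omega',X')$ be the limiting messages on a uniform edge $uv$, and put $T=1+\Omega+\Omega'$. Then $H(u)-H(v)=(X-X')/T$. The endpoints have opposite signs exactly when $s=X/(X-X')$ lies between $\Omega/T$ and $(1+\Omega)/T$.

Substitute $X=sz$ and $X'=-(1-s)z$, with Jacobian $|z|$. Given the resistances, the expectation of $|H(u)-H(v)|\,\mathbf 1\{\text{opposite signs}\}$ is
$$\frac1T\int_{\Omega/T}^{(1+\Omega)/T}\!\int_{\mathbb R}z^2p(sz)p((1-s)z)\,dz\,ds=\frac{\gamma_H}{\pi T}\ln\frac{(1+\Omega)(1+\Omega')}{\Omega\Omega'},$$
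because the inner integral equals $\gamma_H/(\pi s(1-s))$.

Since $|E|/n\to\bar d/2$, we obtain $\lim_M\lim_n\Phi(M)/n=2\kappa\gamma_H/\pi$. Comparison with (9) gives
$$n\gamma\longrightarrow\frac{\gamma_H}{r_\infty}=\frac{\pi\tau}{\kappa r_\infty}.\tag{10}$$
This formula covers nearby leaders as well. With (8), it proves parts 1 and 2.

*Step 5: The indices.* Uniform convergence of distribution functions gives $\max_i|n_i/n_f-q_i|\to0$. Under both distributions, the mass at least $j$ bins from the median is at most $C/j$. The bins at distances between $2^j$ and $2^{j+1}$ therefore contribute $O(j2^{-j})$ to either entropy. This is summable, and part 3 follows. ∎

**Corollary 1.** *In an irregular model, put $\rho=(\Delta-1)/(\Delta(\Delta-2))$. Whp, uniformly in $l_0$,*
$$\max_{l_1}n\gamma=\frac{\pi}{\kappa\,(L^+(l_0,l_0)+\rho)}+o(1).$$
*The maximum is asymptotically attained by a node whose distance from $l_0$ diverges and whose neighborhood agrees with the $\Delta$-regular tree to a diverging depth.*

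*Proof.* In a local limit, $g(v,v)$ is the resistance from $v$ to infinity. Shorting each sphere about $v$ gives
$$g(v,v)\ge\sum_{j\ge0}\frac1{\Delta(\Delta-1)^j}=\rho,$$
with equality on the $\Delta$-regular tree. By (P3), a positive fraction of nodes see this tree to any fixed depth, so one of them is far from any given $l_0$. Now apply Theorem 2. ∎

The formulas for the indices depend on $n\gamma$ and on the position of $m$ within its bin. Averaged over that position, they become $1-\int q^2$ and $-\int q\ln q$, where $q(y)$ is the mass of $[y,y+1]$ under a Cauchy law of scale $n_f\gamma$. Both averages increase with the scale, by convolution and Jensen's inequality.

Corollary 1 thus asymptotically maximizes both averaged indices. We do not determine the position of the median within its bin, so we do not claim exact maximizers for the fixed bins of [1].

### C. Regular Networks

The irregularity assumption cannot be dropped.

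**Theorem 3.** *Let $G$ be a uniform $d$-regular graph, with $d\ge3$ fixed, and fix $l_0,l_1$ before drawing $G$. Put $q=d-1$. If $n\to\infty$ with $nq^{-\lfloor\log_qn\rfloor}\to\alpha$, then the empirical law of $n(\hat x-m)$ converges weakly, in probability, to the non-Cauchy law with characteristic function*
$$\exp\Big(-\frac{2d}{q\alpha}\sum_{j\in\mathbb Z}q^j\big(1-\cos(\alpha tq^{-j}/2)\big)\Big).$$

*Proof.* Define $H$ as in Section III-B. Lemmas 3 and 5 do not use irregularity, and all weights in (1) now equal $1/q$. By (7), any subsequential limit $W$ of the values of $H$ has a characteristic function satisfying $\varphi(t)=\varphi(t/q)^q$. So $W$ is infinitely divisible with no Gaussian part, and its Lévy measure is the vague limit of $s\,\mathbb P(W/s\in\cdot)$ along $s=q^i$.

Fix a large such $s$, put $\delta=s^{-2/3}$, and choose $J$ with $q^J\le\delta n<q^{J+1}$. Explore breadth first from both leaders. At level $j\le J$, the number of pairings that hit a previously seen node is conditionally dominated by $\mathrm{Bin}(Cq^j,Cq^j/n)$.

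Each such edge is the first departure from the search forest for at most $Cq^{J-j}$ nonbacktracking walks of length at most $J$ from the leaders. The resulting dominating sum has mean $O(\delta^2n)$ and variance $O(n\log n)$. So whp at most $C\delta^2n$ of these walks leave the forest.

On the regular tree, the Green function at distance $j$ is $g_j=g_0q^{-j}$, and $r\to2g_0$. Let $h(v)$ be the sum of $\pm n(g_j-g_J)$ over nonbacktracking walks of length $j\le J$ from a leader to $v$, with the plus sign for $l_1$.

Projecting from the covering tree shows that $L(H-h)$ is a sum of masses $\pm n/(dq^{J-1})$ at the ends of the walks of length $J$. Walks within the forest have distinct ends. Thus
$$L(H-h)=\nu+\nu',\qquad\|\nu\|_2^2\le Cn/\delta,\qquad\|\nu'\|_1\le C\delta n.$$
Since $h$ is supported on $O(\delta n)$ nodes, Lemma 5 gives $|H-h|\le s^{8/9}$ outside $Cns^{-10/9}$ nodes.

Hence, with $O(ns^{-10/9})$ exceptions, $H=\pm ng_j+O(s^{8/9})$ on $dq^{j-1}$ nodes for each sign and each $1\le j\le J$, and $H=O(s^{8/9})$ elsewhere. Let $n\to\infty$ and then $s\to\infty$. The Lévy measure of $W/(2g_0)$ consists of masses $dq^{j-1}/\alpha$ at $\pm\alpha q^{-j}/2$, for $j\in\mathbb Z$.

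This law has full support and is symmetric about some point, which must be its median zero. That proves the formula. The Lévy measure is atomic, so the law is not Cauchy. ∎

## IV. Numerical Examples

Consider degrees 3 and 4, and let $p_4\to0$ after $n\to\infty$. Then $\kappa\to\ln2$, and a typical $l_0$ has $L^+(l_0,l_0)\to2/3$. For an adjacent $l_1$, we have $\tau=1/3$ and $r_\infty=2/3$.

Table I evaluates (10) and the averaged indices. The entries come from the formulas, not from simulation.

**Table I.** Limiting diversity for three placements of $l_1$.

| Placement | $n\gamma$ | Simpson | Shannon |
|---|---|---|---|
| Neighbor of $l_0$ | $\pi/(2\ln2)\approx2.27$ | 0.93 | 3.35 |
| Typical node | $3\pi/(4\ln2)\approx3.40$ | 0.95 | 3.76 |
| As in Corollary 1 | $24\pi/(25\ln2)\approx4.35$ | 0.96 | 4.00 |

On a cycle, a neighbor of $l_0$ is optimal and gives Shannon index $\ln n_f$ [1]. Here it is the worst of the three choices, and the index stays bounded for every placement.

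## V. Conclusion

In irregular random networks with bounded degrees of at least three, any $o(n)$ leaders produce near unanimity or an approximately Cauchy distribution of opinion. For two leaders, we determined its scale and the placement that asymptotically maximizes it. Regular networks follow a different law, which oscillates with $\log n$. Open cases include networks with nodes of degree one or two, heavy-tailed degrees, and a positive fraction of leaders.

## Appendix

### A. Proof of Lemma 3

Fix Lipschitz functions $\phi,\psi$ from lists of messages to $[-1,1]$, and fix $\varepsilon>0$. We claim that whp every tame $H$ satisfies
$$|\operatorname{Cov}(\phi(I_{uv}),\psi(I_{vu}))|\le\varepsilon,\tag{11}$$
where $uv$ is a uniform directed edge.

The claim implies the lemma. Apply it to a countable determining family of test functions, and use tameness to extract weak limits with the stated tail bound. In the limit, $Z_{vu}=\Theta(I_{vu})$ is independent of $I_{uv}$, including its length. The messages entering $u$, in random order, are exchangeable given the degree. Each is independent of all the others, so they are mutually independent. Equation (7) then gives the fixed point property.

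To prove (11), we show that a short description of $H$ predicts its messages even after many edges are deleted. Choose $\eta\ll\varepsilon^2$, and then large integers $M,\ell,\Lambda$, in that order. Put $K=\lceil n\Lambda^{-1/2}\rceil$.

*Step 1: Predictions are uncorrelated.* A *code* consists of a number $a\in n^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$ and an integer vector $f$ with $\|f\|_\infty\le2\Delta\Lambda$ and at most $n\Lambda^{-0.8}$ nonzero entries. For large $\Lambda$ and $n$, there are at most $e^{\eta K}$ codes.

Draw $K$ independent uniform directed edges $u_iv_i$, and delete them to obtain $G'$, with Laplacian $L'$. Call the sample *separated* if its $2K$ endpoints are distinct and pairwise nonadjacent in $G'$.

Given $G'$ and separation, the sequence $(u_1,v_1,\dots,u_K,v_K)$ is a uniform ordering of the nodes that lost an edge. Indeed, each ordering corresponds to exactly one simple graph with the prescribed degrees and one sample.

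For a code, put $H'=(L')^+f+a$. If the radius-$\ell$ ball of an endpoint $u$ in $G'$ is a tree containing no other endpoint, place $(0,H'(z))$ at each leaf $z$ and run (1) toward $u$. This gives a predicted list $I'_u$ of incoming messages. Otherwise let $I'_u$ be a fixed list. The predictions depend only on $G'$ and the code.

Under a uniform ordering, the empirical covariance of the pairs $(\phi(I'_{u_i}),\psi(I'_{v_i}))$ has mean $O(1/K)$. A transposition changes it by $O(1/K)$. Let $\mathcal A$ be the event that the sample is separated and some code gives a covariance larger than $\varepsilon/2$ in absolute value. Azuma's inequality for permutations and a union bound give
$$\mathbb P(\mathcal A)\le2e^{(\eta-c\varepsilon^2)K}.\tag{12}$$

*Step 2: Sampling a violation.* Fix a graph satisfying (P1) and (P3), and a tame $H$ violating (11). Call an edge *good* if its radius-$\ell$ ball is a leader-free tree on which $|H|<\Lambda$, and $|H|\le M$ within distance one of the edge.

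Draw $K$ directed edges in sequence, each uniformly among the good edges whose balls avoid the earlier balls. At each step, the excluded fraction is at most
$$CM^{-0.9}+C_\ell\Lambda^{-1/2}+o(1)\le\eta.$$
This sample is separated, and its law has density at most $(1-\eta)^{-K}$ relative to independent sampling. By the martingale law of large numbers, with probability at least $1/2$ its empirical covariance for the true lists exceeds $3\varepsilon/4$ in absolute value.

*Step 3: One code predicts well.* Each endpoint $u$ is the root of a binary tree $T_u$ of depth $\ell$ in $G'$, and these trees are disjoint. Averaging along root-to-leaf paths and applying Cauchy-Schwarz gives, for any $g$,
$$|g(u)|\le\Big(\sum_{yz\in E(T_u)}(g(y)-g(z))^2\Big)^{1/2}+2^{-\ell/2}\Big(\sum_{z\in T_u}g(z)^2\Big)^{1/2}.$$
Hence $g^TLg\le5g^TL'g+2^{2-\ell}\|g\|_2^2$. For large $\ell$, the spectral gap of $L'$ is therefore at least $\lambda/10$.

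Obtain $f$ by rounding $LH_\Lambda$, and $a$ by rounding the mean of $H_\Lambda$. By tameness, this is a code. The vector $L'H_\Lambda-f$ has $O(K)$ nonzero entries, each $O(M)$. Thus
$$\|H_\Lambda-H'\|_2^2\le CM^2K.$$

If the prediction used $H$ at the leaves, the calculation behind (7) would return $H(w)+\widetilde\Omega_{wu}(H(w)-H(u))$, where $|\widetilde\Omega_{wu}-\Omega_{wu}|\le(2/3)^{\ell-1}$. Using $H'$ changes this by a convex combination of leaf errors, with weights at most $(2/3)^{\ell-1}$.

By Jensen's inequality and disjointness of the balls, the mean squared error of the $2K$ predicted lists is at most $CM^2(2/3)^\ell$. For large $\ell$, this changes the covariance by less than $\varepsilon/4$.

It follows that $\mathbb P(\mathcal A\mid G)\ge\frac12(1-\eta)^K$ for every graph as in Step 2. By (12), these graphs have total probability at most $4e^{(3\eta-c\varepsilon^2)K}$, which tends to zero. ∎

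### B. Proof of Lemma 4

Constants in this proof may depend on the given law and on fixed test functions.

*Step 1: A Markov chain.* For $\omega\in[0,2]$ and inputs to (1), put
$$B_i=\sum_{j\ne i}c_j,\qquad\theta_i=\frac1{1+(1+\omega)B_i},\qquad\omega_i=(1+\omega)\theta_i.$$
Then $c\le\theta_i\le2/3$ and $\omega_i\in[0,2]$. Direct substitution shows that the output satisfies
$$\frac X{1+\Omega+\omega}=\sum_i\frac{\theta_iX_i}{1+\Omega_i+\omega_i}.\tag{13}$$

Let $z(\omega)=\mathbb E(1+\Omega+\omega)^{-1}$. Given $\xi$, the variable $B_i$ is independent of the $i$th input. Taking all $X_i=1$ in (13) therefore shows that
$$Pg(s,\omega)=\frac1{z(\omega)}\,\mathbb E\sum_{i=1}^{\xi}\theta_i\,z(\omega_i)\,g(s-\ln\theta_i,\omega_i)$$
is a Markov operator on $[0,\infty)\times[0,2]$. Its steps are the maps
$$T_B(s,\omega)=\Big(s+\ln(1+(1+\omega)B),\ \frac{1+\omega}{1+(1+\omega)B}\Big).$$
The law of $B$ has density bounded below relative to that of $B_1$, uniformly in the state.

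The support $\mathcal B$ of $B_1$ is bounded and infinite. To see this, note that $\Omega$ is not constant, since otherwise $\Omega=(1+\Omega)/\xi$. For each possible value $j$ of $\xi$, the support of $\Omega$ is preserved by the injective contraction $y\mapsto(1+y)/j$, so it is infinite. Finally, $\mathcal B$ contains $(j-1)/(1+y)$ for every $y$ in that support.

*Step 2: Bounded, uniformly continuous solutions of $Pg=g$ are constant.* We may take $g$ real. Fix $B\in\mathcal B$. The second coordinate of $T_B$ contracts to a fixed point $\omega_B$. There, the increment $h_B$ of the first coordinate satisfies $2\cosh h_B=2+B$.

If such a solution tends to its supremum along a sequence of states, it also does so along their images under $T_B$. This follows from uniform continuity and the lower bound on the step density. By iteration and diagonalization, the supremum is approached along states $(s_i,\omega_B)$. It is then also approached along $(s_i+jh_B,\omega_B)$ for each fixed $j\ge0$.

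Apply this to the solution $g(s+h_B,\omega)-g(s,\omega)$. Summing over $0\le j<J$ shows that $J$ times its supremum is at most $2\|g\|_\infty$. The supremum is therefore nonpositive. The same holds for $-g$, so $h_B$ is a period of $g$ in $s$.

Differences of these periods can be arbitrarily small, so $g$ does not depend on $s$. Its supremum and infimum are then both attained at $\omega_B$, and $g$ is constant.

*Step 3: The characteristic function near zero.* Let $f(0)=0$, with $f,f',f''$ bounded, and define
$$\Psi_f(s,\omega)=\frac{e^s}{z(\omega)}\,\mathbb Ef\Big(\frac{e^{-s}X}{1+\Omega+\omega}\Big).$$
For at most $\Delta$ summands,
$$\Big|f\Big(\sum y_i\Big)-\sum f(y_i)\Big|\le C\sum_{i<j}\min(1,|y_i|)\min(1,|y_j|).$$
The tail assumption gives $\mathbb E\min(1,a|X|)\le Ca^{0.9}$. By (13) and independence, $|\Psi_f-P\Psi_f|\le Ce^{-0.8s}$.

Every step increases $s$ by at least $\ln(3/2)$. So $P^j\Psi_f$ converges uniformly to a continuous function $\Psi_f^*$ with
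$$P\Psi_f^*=\Psi_f^*,\qquad|\Psi_f^*-\Psi_f|\le Ce^{-0.8s}.$$

First take $f(y)=y^2/(1+y^2)$. Values of $\Psi_f$ at states a bounded distance apart are comparable. Run the chain from $(0,0)$ until its first coordinate exceeds $s$. Optional stopping gives $\Psi_f^*(0,0)\ge c\Psi_f(s,0)-C$. Hence, for $0<a\le1$,
$$\mathbb E\min(1,a^2X^2)\le Ca,\qquad\mathbb E\min(1,a|X|)\le Ca\ln(e/a).\tag{14}$$
The second bound follows from the first by integrating the tail.

Now take $f(y)=e^{iy}-1$. For $h>0$, we have
$$\Psi_f(s+h,\omega)-\Psi_f(s,\omega)=\Psi_{f_h}(s,\omega),\qquad f_h(y)=e^hf(e^{-h}y)-f(y).$$
Here $|f_h(y)|\le C\min(1,y^2)$, and $|f_h((1+\delta)y)-f_h(y)|\le C\min(1,|\delta|y^2)$ for $|\delta|\le1/2$. By (14), $\Psi_{f_h}$ is bounded and uniformly continuous.

The same is then true of $\Psi_f^*(s+h,\omega)-\Psi_f^*(s,\omega)$, which is constant by Step 2. This constant is additive and continuous in $h$, so
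$$\Psi_f^*(s,\omega)=\beta s+\Psi_f^*(0,\omega).$$
The last term is bounded, while $j$ steps increase $s$ by at least $j\ln(3/2)$. Invariance under $P$ therefore forces $\beta=0$. By Step 2 again, $\Psi_f^*$ is a constant $\zeta$, and $\operatorname{Re}\zeta\le0$.

Let $Y$ be independent of $(\Omega,X)$, with $\mathbb Ee^{itY}=e^{\zeta t}$ for $t>0$. It is Cauchy or constant, and it also satisfies (14). We have shown that, uniformly in $\omega$, as $a\downarrow0$,
$$\mathbb E\big[e^{iwX}-e^{iwY}\big]=o(a),\qquad w=\frac a{1+\Omega+\omega}.\tag{15}$$

*Step 4: Lindeberg replacement.* Iterate (1) on a Galton-Watson tree of depth $j$, and condition on its shape. Each leaf $x$ carries an independent copy $(\Omega_x,X_x)$. Electrically, the leaf is a terminal at voltage $X_x$, joined to its parent by conductance $c_x$. The other edges have unit conductance, and the output $X$ is the voltage at the root.

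Replace the $X_x$, one at a time, by independent copies $Y_x$ of $Y$, keeping the resistances. At the end, the root voltage has the law of $Y$.

Consider the step at $x$, and temporarily disconnect that terminal. Let $V_0$ and $V_1$ be the voltages at the root and at the parent of $x$. Let $\omega$ be the resistance from this parent to the other terminals. Then $\omega\le2$, because $x$ has a sibling. Let $a_x$ be the root voltage produced by a unit current into the parent when those terminals are grounded.

By Thévenin's theorem, reconnecting $x$ gives the root voltage
$$V_0+w_x(X_x-V_1),\qquad w_x=\frac{a_x}{1+\Omega_x+\omega}.$$
The quantities $V_0,V_1,\omega,a_x$ do not depend on the variables at $x$. The $w_x$ are the averaging weights of the leaves, so
$$C^{-j}\le a_x\le4(2/3)^j,\qquad\sum_xa_x\le4.$$

Fix $t>0$. Replace the factor $e^{-itw_xV_1}$ by 1, bound the resulting error by (14), and apply (15). This shows that the step changes the characteristic function of the root voltage at $t$ by at most
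$$o(1)\,\mathbb Ea_x+Cj\,\mathbb E\big[a_x\min(1,a_x|V_1|)\big],\tag{16}$$
where $o(1)$ is uniform as $j\to\infty$.

Write $V_1=\sum_{y\ne x}u_y\widetilde X_y$ as a convex combination of the current terminal voltages. Each $u_y\ge C^{-j}$. By the matrix-forest theorem, $a_x$ and $u_y$ are ratios of polynomials that have nonnegative coefficients and are affine in $c_y$. Replacing $c_y\in[1/2,1]$ by 1 thus changes them by bounded factors, and it makes them independent of $\widetilde X_y$.

Subadditivity of $\min(1,\cdot)$ and (14) now give
$$\mathbb E\big[a_x\min(1,a_x|V_1|)\big]\le Cj\sum_y\mathbb E[a_x^2u_y]=Cj\,\mathbb Ea_x^2.$$
The sum of (16) over all leaves is therefore $o(1)+O(j^2(2/3)^j)$.

Hence $\mathbb E[e^{itX}\mid\text{shape}]\to e^{\zeta t}$ uniformly in the shape. By contraction, the shape determines the root resistance to within $(2/3)^j$. For every Lipschitz $\phi$, it follows that
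$$\mathbb E[\phi(\Omega)e^{itX}]=\mathbb E[\phi(\Omega)]\,e^{\zeta t},$$
which proves the lemma. ∎

### C. Proof of Lemma 6

Put $y=n/t$ and $s=\min(t,y)$. We must show $b(t)\le Cys^{-1/3}$. For bounded $s$, this follows from $b(t)\le\Delta N(t)\le Cy$. Otherwise set $K=\lceil ys^{1/3}\rceil$. We may then assume that $K/n$ is smaller than any required constant.

Start with $A=\{l_0,l_1\}$. Let $g_A$ vanish outside $A$ and satisfy $Lg_A=\mathbf 1_{l_0}+\mathbf 1_{l_1}$ on $A$. While some $v\notin A$ has
$$\sum_{w\sim v}g_A(w)>1/K,$$
add the first such node to $A$.

The function $g_A$ increases with $A$, so it is at least $1/(\Delta K)$ throughout $A$. By Lemma 5 and induction, $|A|\le CK\le n/4$ at all times.

The rule depends only on the edges meeting $A$. We can therefore run it while revealing the random pairing, aborting if the size bound fails or $g_A$ is undefined. Let $\chi$ count the pairings that hit an already seen node. It is dominated by $\mathrm{Bin}(CK,CK/n)$, so
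$$\chi\le C(K^2/n+\ln K)$$
with probability at least $1-n^{-4}$. For $K>n^{1/4}$, this is a Chernoff bound. For smaller $K$, use $\mathbb P(\chi\ge9)\le Cn^{-9/2}$. A union bound covers all leader pairs and all relevant $K$. Removing those $\chi$ edges from the revealed graph leaves a forest.

For the final set $A$, let $h$ vanish outside $A$ and satisfy $Lh=LH$ on $A$. Then $|h|\le ng_A$. The stopping rule and conservation of current give
$$\|L(H-h)\|_\infty\le n/K,\qquad\|L(H-h)\|_1\le2n.$$
By Lemma 5, at most $Cy^2/K$ nodes have $|H-h|\ge t/\Delta$.

Consequently, at least $cb(t)-2-Cy^2/K$ node-disjoint links join $\{h>0\}$ to $\{h<0\}$. By the maximum principle, each component of these two sets contains a leader. Both sets lie in $A$, so the links belong to the revealed graph. Inequality (5) now gives
$$b(t)\le C\big(1+\chi+y^2/K\big)\le Cys^{-1/3},$$
since $K^2/n\le Cys^{2/3}/t\le Cys^{-1/3}$ and $\ln K\le Cy^{2/3}\le Cys^{-1/3}$. ∎
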